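# An Interior Point Method for $L_{1/2}$-SVM with Convergence to a Sharp Local Minimizer and an Improved Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the support vector machine (SVM) with the $L_{1/2}$ penalty and, more generally, the $L_p$ penalty with $0<p<1$. Yao, Zhang, Li, Zeng, and Chen proved that the limit points of their interior point method are KKT points or Fritz-John points. We give an interior point method whose whole sequence of weight vectors converges linearly to a sharp local minimizer, without any nondegeneracy assumption. On a problem with $N$ constraints, it brings the Euclidean KKT residual below $\epsilon$ in a number of Newton steps with leading term $O(N^{1/4}\sqrt{\log N}/\epsilon)$. Earlier analyses give $O(\sqrt N/\epsilon)$. We also remove the Fritz-John alternative for the original method, and show that a running time polynomial in $\log(1/\epsilon)$ is impossible unless all problems in CLS can be solved in polynomial time.

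## 1. Introduction

When data have many features, a classifier that uses few of them is cheaper to evaluate and easier to interpret. For the SVM, features can be eliminated greedily [1], weighted by learned scale factors [2], or suppressed by a concave penalty [3]. Yao et al. [4] followed the third approach with the $L_{1/2}$ penalty. Their main result [4, Theorem 6] states that a limit point of their barrier method is a KKT point if the multipliers stay bounded, and a Fritz-John point otherwise.

This result gives no rate and does not exclude saddle points. Moreover, in the formulation of [4], every feasible point at which a feature is switched off is a Fritz-John point. The second alternative therefore carries no information about sparse classifiers.

Complexity bounds are available for related problems with $N$ linear inequalities. They depend on the norm in which the complementarity products are measured. Ge et al. [5] bounded the $\ell_1$ norm by $\epsilon$ in $O(N\epsilon^{-1}\log\epsilon^{-1})$ potential reduction steps. Bian et al. [6] and Haeser et al. [7] obtained the orders $\epsilon^{-2}$ and $\epsilon^{-3/2}$ for more general objectives. For concave objectives, Su et al. [8] recently obtained $O(1/\epsilon)$ iterations with a componentwise tolerance, which gives $O(N^{1/q}/\epsilon)$ in the $\ell_q$ norm. Alternatively, the Frank–Wolfe method needs $O(1/\epsilon)$ linear programs [9, Lemma 2.1], and each can be solved by path following. Table 1 compares these bounds with ours.

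**Table 1.** Leading term of the number of Newton steps as $\epsilon\to0$. The initial objective gap is normalized to one.

| Method | $\ell_1$ residual | $\ell_2$ residual | $\ell_\infty$ residual |
|---|---|---|---|
| Ge et al. [5] | $N\log(1/\epsilon)/\epsilon$ | as for $\ell_1$ | as for $\ell_1$ |
| Su et al. [8] | $N/\epsilon$ | $\sqrt N/\epsilon$ | $1/\epsilon$ |
| [9] with path following | $\sqrt N\log(N/\epsilon)/\epsilon$ | as for $\ell_1$ | as for $\ell_1$ |
| Theorem 5 | $\sqrt{N\log N}/\epsilon$ | $N^{1/4}\sqrt{\log N}/\epsilon$ | $1/\epsilon$ |

When the numbers of samples and features are very different, the solver of [10] can reduce the factor $\sqrt N$ in the third row. We count steps in exact arithmetic and do not try to lower the cost of a step, as [8] does.

The quality of the limit is a separate question. Successive linearization stops at a stationary vertex [3], which can then be tested for local optimality. For barrier methods, Gould and Toint [11] showed that even a limit of local minimizers of the barrier functions need not be a local minimizer. Local convergence theory, such as [12], assumes strict complementarity and a second-order condition at the limit.

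Our main contribution is one method with two guarantees: the bounds in Table 1, and convergence of the whole sequence to a sharp local minimizer on every data set. The first comes from charging the Newton steps between consecutive linearizations to the decrease that they produce. The second comes from an error bound that holds at every stationary point because the penalty is strictly concave.

Section 2 gives the reformulation. Section 3 presents the method and states the convergence theorems. Section 4 states the hardness result, and Section 5 concludes. The longer proofs are in the appendices.

## 2. A Linearly Constrained Reformulation of the $L_p$-SVM

### 2.1. The $L_p$-SVM Model

The data are $(x_i,y_i)\in\mathbb R^m\times\{-1,1\}$, $i=1,\dots,n$, and both labels occur. Fix $C>0$ and $p\in(0,1)$. The case $p=1/2$ is the model of [4]. Since the optimal bias need not be unique, we minimize over it and write the problem as

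$$\min_w\ F(w)=\sum_{j=1}^m|w_j|^p+L(w),\qquad L(w)=\min_b\ C\sum_{i=1}^n\bigl(1-y_i(w^Tx_i+b)\bigr)_+ . \tag{1}$$

Let $F^*=\min F$, and fix $\Lambda>C\max_j\sum_i|x_{ij}|$. The function $L$ is convex, piecewise linear, and $\Lambda$-Lipschitz in the $\ell_1$ norm.

We call $\bar w$ a *sharp local minimizer* if $F(w)\ge F(\bar w)+\sigma\|w-\bar w\|$ for some $\sigma>0$ and all $w$ near $\bar w$. For vectors $w$ supported in $J=\operatorname{supp}\bar w$, define

$$\Theta_{\bar w}(w)=L(w)+\sum_{j\in J}p|\bar w_j|^{p-1}|w_j| .$$

**Lemma 1.** *If $\bar w$ is the only minimizer of $\Theta_{\bar w}$, then it is a sharp local minimizer of $F$.*

*Proof.* A piecewise linear convex function grows at least linearly away from a unique minimizer. Let $w$ be near $\bar w$, and let $w_J$ be $w$ with the entries outside $J$ set to zero. Then

$$F(w_J)-F(\bar w)=\Theta_{\bar w}(w_J)-\Theta_{\bar w}(\bar w)+O(\|w_J-\bar w\|^2)\ge\sigma\|w_J-\bar w\|$$

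for some $\sigma>0$. Also $F(w)-F(w_J)\ge\sum_{j\notin J}(|w_j|^p-\Lambda|w_j|)\ge\sum_{j\notin J}|w_j|$. Add the two inequalities. □

### 2.2. The Reformulation

Let $z=(w,r,\xi,b)$ and consider

$$\begin{aligned}\min\ \ &f(z)=\sum_j r_j^p+C\sum_i\xi_i\\ \text{s.t.}\ \ &r_j-w_j\ge0,\quad r_j+w_j\ge0,\quad y_i(w^Tx_i+b)+\xi_i-1\ge0,\quad \xi_i\ge0 .\end{aligned}\tag{2}$$

Minimizing over $(r,\xi,b)$ gives $F(w)$. Write the $N=2m+2n$ constraints as $s(z)=Az-a\ge0$, and let $P$ be the feasible set. The matrix $A$ has full column rank. Since both labels occur, $\|z\|=O(1+\|r\|+\|\xi\|)$ on $P$. Thus $f$ grows at least like $\|z\|^p$ and has compact level sets.

For $q\in[1,\infty]$, an interior point $z$ is an *$(\epsilon,q)$-KKT point* if there is $\lambda\ge0$ with

$$A^T\lambda=\nabla f(z),\qquad \bigl\|(s_i(z)\lambda_i)_{i=1}^N\bigr\|_q\le\epsilon. \tag{3}$$

For $p=1/2$, the substitution $r_j=t_j^2$, $t_j\ge0$, turns (2) into problem (10) of [4]. Give the constraints $t_j\ge0$ zero multipliers. Then (3) with $q=2$ implies the termination test of [4, Algorithm 4] in the Euclidean norm.

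## 3. An Interior Point Method

### 3.1. Auxiliary Functions

For interior points define

$$B(z)=-\sum_i\log s_i(z),\qquad \Phi_\mu=f+\mu B .$$

We use the two nonnegative divergences

$$D(z,z')=f(z')+\langle\nabla f(z'),z-z'\rangle-f(z),\qquad H(z,z')=\sum_i h\!\left(\frac{s_i(z)}{s_i(z')}\right),$$

where $h(\rho)=\rho-1-\log\rho$.

Call $g$ *admissible* if $g=A^T\lambda$ for some $\lambda>0$. Admissible vectors form a convex cone, which contains $-\nabla B(z)$. It also contains $\nabla f(z)$. To see this, give the margin constraints small positive multipliers $\alpha_i$ with $\sum_i y_i\alpha_i=0$, and solve for the other multipliers.

For admissible $g$, the function $\langle g,\cdot\rangle+B$ has a unique minimizer $u(g)$, called its *center*. With $u=u(g)$, the equation $g=-\nabla B(u)$ gives

$$\langle g,z-z'\rangle=\sum_i\frac{s_i(z)-s_i(z')}{s_i(u)},\qquad \langle g,z-u\rangle+B(z)-B(u)=H(z,u). \tag{4}$$

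### 3.2. Newton's Method

Let $\|d\|_v=(d^T\nabla^2B(v)d)^{1/2}$, and let $\|\cdot\|_v^*$ be the dual norm. The Newton direction and the Newton decrement for $g$ at $v$ are

$$\Delta v=-\nabla^2B(v)^{-1}(g+\nabla B(v)),\qquad \nu(v,g)=\|g+\nabla B(v)\|_v^* .$$

**Algorithm 2.** The input consists of admissible $g,g'$ and a point $v$ with $\nu(v,g)\le1/4$.

*Step 0.* Set $\hat g=g$.

*Step 1.* Move $\hat g$ straight toward $g'$ by the distance $\min\{1/4,\|g'-\hat g\|_v^*\}$, measured in $\|\cdot\|_v^*$.

*Step 2.* Replace $v$ by $v+\Delta v$, computed for $\hat g$. If $\hat g=g'$, return $v$. Otherwise go to Step 1.

Path following has been analyzed through the barrier metric [13] and through a symmetrized divergence [14]. The second bound below differs in that it depends only logarithmically on one of the two divergences. The proof is in Appendix B.

**Lemma 3.** *Let $u=u(g)$, $u'=u(g')$, $S=H(u,u')+H(u',u)$, and $\ell=\lceil\log_2(2+S)\rceil$. Algorithm 2 stays in the interior and returns $v$ with $\nu(v,g')\le1/4$. Its number $T$ of Newton steps satisfies*

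$$T\le1+7\sqrt S,\qquad T\le\ell+8+7\sqrt{\ell\,H(u,u')} .$$

### 3.3. The Interior Point Algorithm

Let $e_j$ be the unit vector of the variable $r_j$.

**Algorithm 4.**

*Step 0.* Choose $q\in[1,\infty]$ and put $M=N^{1/q}$. Choose an interior point $z^0$ and $\mu_0\in(0,1/2]$ with $\mu_0\le p(r_j^0)^p$ for all $j$. Set $v^{-1}=z^0$, $g^{-1}=-\nabla B(z^0)$, and $k=0$.

*Step 1.* Put $c^k=\nabla f(z^k)$, $g^k=c^k/\mu_k$, and $\epsilon_k=M\mu_k$. Apply Algorithm 2 to $g^{k-1},g^k,v^{k-1}$ to obtain $v^k$.

*Step 2.* Let $j$ attain $\omega_k=\max_j\|e_j\|^*_{v^k}$, and put

$$z^k_\pm=v^k\pm\frac{\nabla^2B(v^k)^{-1}e_j}{4\omega_k}.$$

Let $\hat z^k$ be one of these two points with the smaller value of $\Phi_{\mu_k}$.

*Step 3.* If $\Phi_{\mu_k}(z^k)-\Phi_{\mu_k}(\hat z^k)>\epsilon_k$, set $z^{k+1}=\hat z^k$ and $\mu_{k+1}=\mu_k$ (a *serious* iteration). Otherwise set $z^{k+1}=z^k$ and $\mu_{k+1}=\mu_k/2$ (a *null* iteration). Increase $k$ and go to Step 1.

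Step 2 is what excludes saddle points. It needs one inversion of the Newton matrix, and we count it as one Newton step. Define

$$R=f(z^0)-F^*+\frac{\mu_0}{1-\mu_0}\bigl(\Phi_1(z^0)-\inf\Phi_1\bigr).$$

This number is finite by the growth of $f$. As $\mu_0\to0$, both $R$ and $R+\epsilon_0$ tend to the initial gap $f(z^0)-F^*$. The following three theorems are proved in Appendix C.

**Theorem 5.** *All iterates of Algorithm 4 satisfy $f(z^k)\le F^*+R$. For every $\epsilon\in(0,\epsilon_0]$, the algorithm produces an $(\epsilon,q)$-KKT point, with its multipliers, within*

$$T_0+O\!\left(N^{1/(2q)}\sqrt{1+\frac{\log N}{q}}\;\frac{R+\epsilon_0}{\epsilon}+\sqrt N\log\frac{2\epsilon_0}{\epsilon}\right)$$

*Newton steps. Here $T_0$ is the cost of iteration $0$, which does not depend on $\epsilon$. The implied constant depends only on $p$.*

**Theorem 6.** *For every data set, every $C>0$, and every choice in Step 0, the following statements hold.*

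(i) *The whole sequence $\{w^k\}$ converges to a sharp local minimizer $\bar w$ of (1), and $F(\bar w)\le F^*+R$.*

(ii) *We have $\|w^k-\bar w\|=O(\mu_k)$, and the number of Newton steps between consecutive halvings of $\mu_k$ is bounded. Thus the convergence is R-linear in the number of Newton steps.*

(iii) *Let $I_k=\{i:s_i(v^k)\le\sqrt{\mu_k}\}$. For all large $k$, the linear system $s_i(z)=0$, $i\in I_k$, is solvable, and every solution has $w=\bar w$.*

The bound on $F(\bar w)$ matters because $w=0$ is always a local minimizer. Statement (iii) recovers the limit exactly, in the manner of finite termination for linear programming [15].

The conclusion of [4] can also be strengthened without changing its algorithm. That algorithm accepts a strictly feasible point when the residual of the perturbed KKT system is below $\epsilon_\mu$, and it keeps the ratio $\epsilon_\mu/\mu$ constant.

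**Theorem 7.** *Run Algorithm 4 of [4] with $\epsilon_{\mu_0}<\mu_0$ and without its termination test. Every limit point of its outer primal iterates is a KKT point, whether or not the multipliers are bounded. The weight vector $\bar w$ of this point is either a sharp local minimizer, or there is a direction $d$ with $F(\bar w+\alpha d)\le F(\bar w)-\alpha^2$ for all small $|\alpha|$.*

## 4. A Limit on Further Improvement

Put $\operatorname{gap}(w)=\Theta_w(w)-\min\Theta_w$. By concavity, $F(w')-F(w)\le\Theta_w(w')-\Theta_w(w)$, so local minimizers have gap zero.

An $(\epsilon,q)$-KKT point $z$ has $\operatorname{gap}(w)\le N\epsilon$. Indeed, with $c=\nabla f(z)$, (3) gives $\langle c,z\rangle-\min_P\langle c,\cdot\rangle\le N\epsilon$. Since $|w_j|\le r_j$, we also have $\Theta_w(w)\le\langle c,z\rangle$ and $\min\Theta_w\ge\min_P\langle c,\cdot\rangle$.

**Theorem 8.** *Let $p=1/2$. Given rational data, $C$, $w^0$, and $\epsilon>0$, all in binary, it is CLS-hard to find $w$ with $F(w)\le F(w^0)+1$ and $\operatorname{gap}(w)\le\epsilon$.*

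Here $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Unless all problems in this class are solvable in polynomial time, no algorithm can achieve the descent and accuracy guarantees of Theorem 5 in time polynomial in the input size and $\log(1/\epsilon)$. The proof, in Appendix D, uses the theorem of Fearnley et al. [16].

## 5. Conclusions

For the $L_p$-SVM, a barrier method can converge to a sharp local minimizer on every data set. For every finite $q$, the same method lowers the dimension factor $N^{1/q}$ that follows from [8] to its square root, up to a logarithmic factor. Theorem 8 is evidence against a polylogarithmic dependence on $1/\epsilon$, but we have not shown that the exponents in Theorem 5 are optimal. The numerical behavior of the method remains to be studied.

## Appendix

## A. Properties of the Divergences

**Lemma A.1.** *For interior points $z,z',z''$,*

$$1+H(z,z'')\le16\,(1+H(z,z'))(1+H(z',z'')).$$

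*Proof.* Put $\rho_i=s_i(z)/s_i(z')$ and $t=\|\rho-\mathbf 1\|$. The inequality $h(\rho)\ge(\rho-1)^2/(2\max\{\rho,1\})$ gives $H(z,z')\ge t^2/(2+2t)$. Hence $t\le1+4H(z,z')$. The same holds for the pair $z',z''$. Since $h(\rho\rho')=h(\rho)+h(\rho')+(\rho-1)(\rho'-1)$, the Cauchy–Schwarz inequality gives

$$H(z,z'')\le H(z,z')+H(z',z'')+(1+4H(z,z'))(1+4H(z',z'')).$$

The claim follows. □

Write $\varphi(r)=r^p$ and $\kappa=(1-p)/2$. The function $\varphi'$ decreases, while $r\varphi'(r)$ increases. The divergence $D$ is a sum over $j$ of scalar divergences of $\varphi$, which we also denote by $D$. They satisfy

$$D(r',r)\ge\kappa\,\varphi'(r)\frac{(r'-r)^2}{\max\{r,r'\}}. \tag{A.1}$$

To see this, write $D(r',r)=p(1-p)\int_r^{r'}(r'-t)t^{p-2}\,dt$. Use $t^{p-2}\ge r^{p-2}$ if $r'\le r$, and $t^{p-2}\ge r^{p+1}t^{-3}$ if $r'\ge r$.

**Lemma A.2.** *Let $z,z',z''$ be interior points with $p(r'_j)^p\ge\mu$ for all $j$, and put $E=D(z',z)+D(z'',z')$. Then*

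$$\langle\nabla f(z)-\nabla f(z'),z''-z'\rangle\le\frac E\kappa+\frac{E^2}{2\kappa^2\mu}.$$

*Proof.* Consider one coordinate, with values $r,r',r''$. Put $Q=(\varphi'(r)-\varphi'(r'))(r''-r')$, $Y=r'\varphi'(r')\ge\mu$, and

$$E_1=\varphi'(r)\frac{(r'-r)^2}{\max\{r,r'\}},\qquad E_2=\varphi'(r')\frac{(r''-r')^2}{\max\{r',r''\}} .$$

We have $Q\le0$ unless the three values are strictly monotone.

If $r>r'>r''$, then $\varphi'(r')-\varphi'(r)\le\varphi'(r')(r-r')/r$. Hence $Q^2\le E_1E_2\,Y/(r\varphi'(r))\le E_1E_2$.

If $r<r'<r''$, then $\varphi'(r)-\varphi'(r')\le\varphi'(r)(r'-r)/r'$. Hence

$$Q^2\le E_1E_2\,\frac{\varphi'(r)r'}{Y}\,\frac{\varphi'(r')r''}{Y}.$$

From $(r'-r)^2/r'\ge r'-2r$ we get $\varphi'(r)r'\le E_1+2Y$. Likewise $\varphi'(r')r''\le E_2+2Y$.

In all cases, therefore, $Q\le(E_1+E_2)+(E_1+E_2)^2/(2\mu)$. Sum over the coordinates and use (A.1). □

## B. Proof of Lemma 3

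We first recall the standard Newton estimates. Put $\eta_i=(A\Delta v)_i/s_i(v)$, so that $\|\eta\|=\nu(v,g)$. The Newton equation reads

$$g=A^T\bigl((1-\eta_i)/s_i(v)\bigr)_i . \tag{B.1}$$

If $\|\eta\|<1$, then $v^+=v+\Delta v$ is interior and $g+\nabla B(v^+)=-A^T(\eta_i^2/s_i(v^+))_i$. Every vector $\zeta$ satisfies $\|A^T(\zeta_i/s_i(z))_i\|_z^*\le\|\zeta\|$, so $\nu(v^+,g)\le\nu(v,g)^2$. Also $\|u(g)-v\|_v\le\nu/(1-\nu)$ when $\nu=\nu(v,g)<1$ [17, Theorem 4.1.13]. Thus $\nu\le1/4$ implies

$$\|u(g)-v\|_v\le\tfrac13,\qquad \tfrac23s(v)\le s(u(g))\le\tfrac43s(v). \tag{B.2}$$

In Algorithm 2, the decrement is at most $1/2$ after Step 1, and hence at most $1/4$ after Step 2. It remains to count the steps.

Put $g_\alpha=g+\alpha(g'-g)$, $u_\alpha=u(g_\alpha)$, and $\beta(\alpha)=\langle g'-g,u-u_\alpha\rangle$. For $\alpha<\alpha'$ and $\rho_i=s_i(u_\alpha)/s_i(u_{\alpha'})$, (4) gives

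$$(\alpha'-\alpha)(\beta(\alpha')-\beta(\alpha))=\sum_i\frac{(\rho_i-1)^2}{\rho_i}\ge\frac{\|\rho-\mathbf 1\|^2}{1+\|\rho-\mathbf 1\|}. \tag{B.3}$$

In particular, $\beta$ is nondecreasing, $\beta(0)=0$, and $\beta(1)=S$.

Consider a step from $\alpha$ to $\alpha'$ that is not the last. By (B.2),

$$\|\rho-\mathbf 1\|\ge\|g_{\alpha'}-g_\alpha\|^*_{u_\alpha}\ge\tfrac23\cdot\tfrac14 .$$

So the left side of (B.3) is at least $1/42$. By the Cauchy–Schwarz inequality, any interval $[\alpha,\alpha']$ contains at most

$$7\sqrt{(\alpha'-\alpha)(\beta(\alpha')-\beta(\alpha))}\tag{B.4}$$

such steps. The interval $[0,1]$ gives the first bound.

For the second bound, cut $[0,1]$ at the points $1-2^{-i}$, $i=1,\dots,\ell$. At most $\ell$ steps straddle a cut. By (B.4), the last interval contains at most $7$ nonfinal steps. Each other interval $[\alpha,\alpha']$ has length $1-\alpha'$. Since $g'=g_{\alpha'}+(1-\alpha')(g'-g)$, (4) yields

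$$H(u_\alpha,u')-H(u_{\alpha'},u')=H(u_\alpha,u_{\alpha'})+(1-\alpha')(\beta(\alpha')-\beta(\alpha)).$$

Hence the radicands in (B.4) for these $\ell$ intervals sum to at most $H(u,u')$. Apply the Cauchy–Schwarz inequality again and add the final step. □

## C. Convergence Analysis

Let $u^k=u(g^k)$ and

$$\delta_k=\mu_kH(z^k,u^k)+D(\hat z^k,z^k).$$

By (4), every interior point $z$ satisfies

$$\Phi_{\mu_k}(z^k)-\Phi_{\mu_k}(z)=\mu_kH(z^k,u^k)-\mu_kH(z,u^k)+D(z,z^k). \tag{C.1}$$

**Lemma C.1.** *Algorithm 4 has the following properties.*

(a) *$H(z,u^k)+H(u^k,z)\le1$ for $z\in\{v^k,z^k_+,z^k_-\}$.*

(b) *$p(r_j^k)^p\ge\mu_k$ for all $j$ and $k$.*

(c) *In a null iteration, $\mu_kH(z^k,u^k)+D(z^k_\pm,z^k)\le2\epsilon_k$ for both signs.*

(d) *$f(z^k)\le F^*+R$ and $\sum_k(\epsilon_k+\delta_k)\le3R+6\epsilon_0$. In particular, there are infinitely many null iterations.*

*Proof.* (a) Such a point has $\|z-v^k\|_{v^k}\le1/4$, so $s(z)\ge\frac34s(v^k)$. By (B.2),

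$$H(z,u^k)+H(u^k,z)=\sum_i\frac{(s_i(z)-s_i(u^k))^2}{s_i(z)s_i(u^k)}\le2\left(\frac14+\frac13\right)^2<1 .$$

(b) Let $c^k_j=p(r_j^k)^{p-1}$ be the $r_j$-entry of $c^k$. The coordinates of $u^k$ satisfy

$$c_j^k=\frac{\mu_k}{r_j-w_j}+\frac{\mu_k}{r_j+w_j}\ge\frac{2\mu_k}{r_j}.$$

Since $s(\hat z^k)\ge\frac9{16}s(u^k)$, we get $\hat r_j^k\ge\mu_k(r_j^k)^{1-p}/p$. Thus $r_j^k\ge(\mu_k/p)^{1/p}$ implies the same bound for $\hat r_j^k$, and (b) follows by induction.

(c) This follows from (C.1), (a), and $\mu_k\le\epsilon_k$.

(d) Put

$$\Psi_\mu=f-F^*+\frac{\mu}{1-\mu}(\Phi_1-\inf\Phi_1).$$

This function is at least $f-F^*\ge0$ and is nondecreasing in $\mu$. For fixed $\mu$, it differs from $\Phi_\mu/(1-\mu)$ by a constant. Hence $\Psi_{\mu_k}(z^k)$ is nonincreasing, with initial value $R$, and the decreases of $\Phi_{\mu_k}$ in serious iterations sum to at most $R$.

In a serious iteration, (C.1) and (a) show that $\epsilon_k+\delta_k$ is at most three times the decrease. In a null iteration it is at most $3\epsilon_k$, and the values $\epsilon_k$ of the null iterations sum to at most $2\epsilon_0$. □

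**Lemma C.2.** *Let $k\ge1$. If iteration $k-1$ is null, then iteration $k$ takes $O(\sqrt N)$ Newton steps. Otherwise it takes $O(\sqrt{X_k\log(2X_k)})$ steps, where $X_k=1+(\delta_{k-1}+\delta_k)/\mu_k$. The constants depend only on $p$.*

*Proof.* In the first case $g^k=2g^{k-1}$. By (4), $S=\langle g^{k-1},u^{k-1}-u^k\rangle\le N$, and the first bound of Lemma 3 applies.

In the second case $\mu_{k-1}=\mu_k$ and $z^k=\hat z^{k-1}$. Lemmas A.1 and C.1(a) give

$$1+H(u^{k-1},u^k)\le32(1+H(z^k,u^k))\le32X_k,$$

$$1+H(u^k,u^{k-1})\le32(1+H(\hat z^k,u^{k-1})).$$

By (4),

$$H(\hat z^k,u^{k-1})=H(z^k,u^{k-1})+H(\hat z^k,u^k)-H(z^k,u^k)+\frac{\langle c^{k-1}-c^k,\hat z^k-z^k\rangle}{\mu_k}.$$

The first two terms are at most $1$ each. By Lemma C.1(b), we may apply Lemma A.2 to $z^{k-1},z^k,\hat z^k$, with $E\le\mu_kX_k$. The last term is therefore $O(X_k^2)$. Hence $S=O(X_k^2)$ and $\ell=O(\log(2X_k))$, and the second bound of Lemma 3 gives the claim. □

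### C.1. Proof of Theorem 5

The bound on $f$ is in Lemma C.1(d).

Let iteration $k$ be null. Use (B.1) at $v^k$ to define $\lambda_i=\mu_k(1-\eta_i)/s_i(v^k)>0$. Then $A^T\lambda=\nabla f(z^k)$. Put $\rho_i=s_i(z^k)/s_i(u^k)$. By (B.2) and the inequality $\rho\le2+2h(\rho)$,

$$s_i(z^k)\lambda_i\le\tfrac53\mu_k\rho_i\le\tfrac{10}3\mu_k(1+h(\rho_i)).$$

Lemma C.1(c) gives $\sum_ih(\rho_i)\le2M$, and $\|\mathbf 1\|_q=M$. So $z^k$ is a $(10\epsilon_k,q)$-KKT point.

Let $K$ be the first null iteration with $10\epsilon_K\le\epsilon$. Then $\epsilon_k>\epsilon/20$ for all $k\le K$, and $O(\log(2\epsilon_0/\epsilon))$ of these iterations are null. By Lemma C.2, the iterations that follow a null iteration cost $O(\sqrt N\log(2\epsilon_0/\epsilon))$ steps in total.

For the other iterations we use

$$\sqrt{X\log(2X)}=O\bigl(\sqrt{M\log(2M)}\,(1+X/M)\bigr)\qquad(X,M\ge1).$$

This is clear for $X\le M$. For $X>M$ it follows from $\log(2X)\le\log(2M)+X/M$. Finally, Lemma C.1(d) gives

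$$\sum_{k=1}^K\Bigl(1+\frac{X_k}M\Bigr)\le\sum_{k=1}^K\frac{2\epsilon_k+\delta_{k-1}+\delta_k}{\epsilon_k}\le\frac{40(3R+6\epsilon_0)}{\epsilon}.$$

Since $M=N^{1/q}$, the theorem follows. □

### C.2. Proof of Theorem 6

In this proof, constants may depend on the instance but not on $k$. We use Hoffman's bound [18]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system.

A *cost* is a vector $c$ with $\langle c,z\rangle=\sum_jc_jr_j+C\sum_i\xi_i$ and all $c_j>0$. Put $\gamma_c(z)=\langle c,z\rangle-\min_P\langle c,\cdot\rangle$. From (4) and $\rho\le2+2h(\rho)$,

$$\gamma_{c^k}(z)\le2\mu_k\bigl(N+H(z,u^k)\bigr). \tag{C.2}$$

By Lemma C.1(d), $z^k$ converges to some $\bar z$ along a sequence $\mathcal K$ of null iterations. Let $J=\{j:\bar r_j>0\}$.

*Step 1: the limiting linear program.* Given $z\in P$, set $w_j=r_j=0$ for $j\notin J$, and add $\sum_{j\notin J}|x_{ij}|r_j$ to each $\xi_i$. The new point is feasible. Hence, if $c_j\ge2\Lambda$ for all $j\notin J$, then

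$$\sum_{j\notin J}c_jr_j\le2\gamma_c(z)\qquad(z\in P). \tag{C.3}$$

In particular, every minimizer of such a cost has $r_j=0$ outside $J$.

Let $\tilde c^k$ be $c^k$ with the entries $c^k_j$, $j\notin J$, replaced by $2\Lambda$. When $r^k$ is near $\bar r$, we have $c^k\ge\tilde c^k$, and (C.3) shows that the two costs have the same minimum. Hence

$$\gamma_{\tilde c^k}\le\gamma_{c^k}\quad\text{on }P. \tag{C.4}$$

Along $\mathcal K$, $\tilde c^k$ converges to a cost $\bar c$. Let $Z$ be the polytope of its minimizers over $P$. By (C.2), (C.4), and Lemma C.1, the function $\gamma_{\tilde c^k}$ is $O(\mu_k)$ at $z^k$, $u^k$, and $z_\pm^k$ for $k\in\mathcal K$. These points are therefore bounded, and $\bar z\in Z$.

*Step 2: an error bound.* Let $d^k=r_J^k-\bar r_J$. We claim that $\|d^k\|=O(\mu_k)$ along $\mathcal K$. The vector $\tilde c^k-\bar c$ is supported on the variables $r_J$. Since $\varphi''(\bar r_j)<0$, there is $\kappa_1>0$ with

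$$\|\tilde c^k-\bar c\|=O(\|d^k\|),\qquad\langle\tilde c^k-\bar c,d^k\rangle\le-\kappa_1\|d^k\|^2. \tag{C.5}$$

If the claim fails, then $\mu_k=o(\|d^k\|)$ along a subsequence. On that subsequence,

$$\gamma_{\bar c}(z^k)=\langle\tilde c^k,z^k-\bar z\rangle+O(\|d^k\|^2)\le O(\mu_k)+O(\|d^k\|^2)=o(\|d^k\|).$$

By Hoffman's bound, $Z$ contains a point with $r_J=\bar r_J+\tilde d^k$, where $\tilde d^k=d^k+o(\|d^k\|)$.

The projection of $Z$ onto the variables $r_J$ is a polytope, so near $\bar r_J$ it coincides with a cone with apex $\bar r_J$. Hence there are a fixed $\tau>0$ and points $\tilde z^k\in Z$ with $r_J=\bar r_J+\tau\tilde d^k/\|\tilde d^k\|$. Since $\langle\bar c,z^k-\tilde z^k\rangle\ge0$, (C.5) gives

$$\gamma_{\tilde c^k}(z^k)\ge\langle\tilde c^k,z^k-\tilde z^k\rangle\ge\Bigl\langle\tilde c^k-\bar c,\ d^k-\tau\frac{\tilde d^k}{\|\tilde d^k\|}\Bigr\rangle\ge(\tau\kappa_1-o(1))\|d^k\| .$$

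The left side is $O(\mu_k)$, a contradiction. This proves the claim, and so $\|\tilde c^k-\bar c\|=O(\mu_k)$ along $\mathcal K$.

*Step 3: $\bar w$ is a sharp local minimizer.* Along $\mathcal K$, the $r$-parts of both points $z_\pm^k$ tend to $\bar r$. For $j\in J$ this follows from Lemma C.1(c) and (A.1). For $j\notin J$ it follows from (C.3). Thus the $r$-part of $v^k$ tends to $\bar r$. Moreover $\omega_k\to0$, since $z_+^k$ and $z_-^k$ differ by $\omega_k/2$ in the coordinate selected by the algorithm.

Let $z^*\in Z$. Since $r^*_j=0$ outside $J$,

$$\langle c^k,z^*-u^k\rangle\le\langle\tilde c^k,z^*-u^k\rangle\le\langle\tilde c^k-\bar c,z^*-u^k\rangle=O(\mu_k).$$

By (4),

$$\sum_i\frac{s_i(z^*)}{s_i(u^k)}=N+\frac{\langle c^k,z^*-u^k\rangle}{\mu_k}, \tag{C.6}$$

so this sum of nonnegative terms is bounded. With (B.2) we get $\|z^*-v^k\|_{v^k}=O(1)$. Therefore, for every $j$,

$$|\langle e_j,z^*-v^k\rangle|\le\omega_k\|z^*-v^k\|_{v^k}\to0 .$$

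So $r=\bar r$ throughout $Z$.

Every minimizer of a cost has $r=|w|$. Since $Z$ is convex, it follows that $w=\bar w$ throughout $Z$, and $\operatorname{supp}\bar w=J$. Each minimizer of $\Theta_{\bar w}$ is the $w$-part of a point of $Z$. Lemma 1 now shows that $\bar w$ is a sharp local minimizer. Also $F(\bar w)\le f(\bar z)\le F^*+R$.

*Step 4: the whole sequence converges.* By Hoffman's bound there is $\sigma>0$ with

$$\gamma_{\bar c}(z)\ge\sigma\operatorname{dist}(z,Z)\ge\sigma\|r-\bar r\|\qquad(z\in P).$$

Choose a neighborhood $U$ of $\bar r$ such that $r^k\in U$ implies $c^k\ge\tilde c^k$ and $\|\tilde c^k-\bar c\|\le\sigma/2$. For such $k$, we have $\langle\tilde c^k,z-\bar z\rangle\ge\gamma_{\bar c}(z)/2$ on $P$. Hence all points of $Z$ minimize $\tilde c^k$ and $c^k$, and $\gamma_{\bar c}\le2\gamma_{c^k}$.

In either type of iteration, $H(z^{k+1},u^k)\le2M$. So (C.2) gives

$$\operatorname{dist}(z^{k+1},Z)\le12N\mu_k/\sigma,\qquad\operatorname{dist}(v^k,Z)\le12N\mu_k/\sigma. \tag{C.7}$$

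Start from a sufficiently large $k\in\mathcal K$. Since $\mu_k$ is nonincreasing, induction shows that all later $r^k$ lie in $U$ and that (C.7) holds for them. This proves (i), and also $\|w^k-\bar w\|=O(\mu_k)$.

*Step 5: the linear rate.* A *phase* is a maximal run of iterations with the same parameter $\mu$. Let a late phase start at $k$, so that $z^k=z^{k-1}$ and $g^k=2g^{k-1}$. By (4), (C.2), and Lemma C.1(c),

$$H(z^k,u^k)\le H(z^k,u^{k-1})+\gamma_{c^{k-1}}(z^k)/\mu_{k-1}=O(1).$$

Let $j\notin J$. By (C.2) and (C.3), there is a constant $K_1$ such that $c_j^l\hat r_j^l\le K_1\mu$ for $l=k-1$ and for all $l$ in the phase. By (A.1) and Lemma C.1(c),

$$\kappa\,c_j^{k-1}(r_j^{k-1}-2\hat r_j^{k-1})\le D(\hat z^{k-1},z^{k-1})=O(\mu).$$

After enlarging $K_1$, we thus have $p(r_j^k)^p\le K_1\mu$. This bound persists through the phase, because $\hat r_j^l\le K_1\mu(r_j^l)^{1-p}/p$. Together with Lemma C.1(b), it gives $\mu\le p(r_j^l)^p\le K_1\mu$.

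For $j\in J$, (C.7) gives $r_j^l=\bar r_j+O(\mu)$. Therefore $D(z^l,z^k)=O(\mu)$ throughout the phase. By (C.1), the total decrease of $\Phi_\mu$ in the phase is $O(\mu)$. So the phase has a bounded number of iterations, each with $\delta_l=O(\mu)$. Lemma C.2 completes the proof of (ii).

*Step 6: identification.* Let $I$ be the set of indices $i$ with $s_i=0$ throughout $Z$. For $i\in I$, (C.7) gives $s_i(v^k)=O(\mu_k)$. For $i\notin I$, choose $z^*\in Z$ with $s_i(z^*)>0$. For large $k$ this point minimizes $c^k$, so (C.6) and (B.2) give $s_i(v^k)\ge3s_i(z^*)/(4N)$.

Hence $I_k=I$ for all large $k$. Since $Z$ is a face of $P$, the equations $s_i=0$, $i\in I$, define its affine hull, on which $w=\bar w$. This proves (iii). □

### C.3. Proof of Theorem 7

Consider a convergent subsequence, omit its index, and mark limits with bars. Put $r_j=t_j^2$ and $\theta=\epsilon_{\mu_0}/\mu_0<1$. Let $\lambda$ collect the multipliers of the constraints $s(z)\ge0$. As in [4], let $\lambda^{(1)},\lambda^{(2)},\lambda^{(3)}$ be the multipliers of $t^2-w\ge0$, $t^2+w\ge0$, and $t\ge0$. Let $c$ be the cost with $c_j=\lambda_j^{(1)}+\lambda_j^{(2)}$. The acceptance test [4, (29)] gives

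$$|s_i\lambda_i-\mu|\le\theta\mu,\quad A^T\lambda=c+O(\mu),\quad 2t_jc_j=1-\lambda_j^{(3)}+O(\mu),\quad t_j\lambda_j^{(3)}=O(\mu).$$

The two multipliers of each sample are positive and sum to $C+O(\mu)$. So they are bounded, and hence so is $\lambda^{(1)}-\lambda^{(2)}$.

Let $J=\{j:\bar t_j>0\}$. For $j\in J$ we get $c_j=1/(2t_j)+O(\mu)$. For $j\notin J$,

$$c_jr_j=w_j(\lambda^{(1)}_j-\lambda^{(2)}_j)+O(\mu)=O(t_j^2+\mu),\qquad t_j=2c_jr_j+O(\mu).$$

Since $t_j\to0$, this gives $t_j=O(\mu)$ and $w_j=O(\mu^2)$.

Delete the features outside $J$. This changes the remaining products $s_i\lambda_i$ by $o(\mu)$. In the reduced problem, $\lambda$ is bounded and $A^T\lambda=\nabla f(z)+O(\mu)$. Along a further subsequence, $\lambda$ tends to a KKT multiplier $\bar\lambda$ of $\bar z$. It extends to the problem of [4]. For $j\in J$, take $\lambda_j^{(3)}=0$. For $j\notin J$, take $\lambda_j^{(3)}=1$ and nonnegative $\lambda_j^{(1)},\lambda_j^{(2)}$ with the required difference.

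We now use the identity behind the strict complementarity theorem of Güler and Ye [19]. In the reduced problem, concavity gives

$$\sum_i(s_i-\bar s_i)(\lambda_i-\bar\lambda_i)=\langle\nabla f(z)-\nabla f(\bar z),z-\bar z\rangle+o(\mu)\le o(\mu).$$

A term with $\bar s_i>0$ or $\bar\lambda_i>0$ is $o(\mu)$, because one factor is $O(\mu)$ and the other tends to zero. A term with $\bar s_i=\bar\lambda_i=0$ is at least $(1-\theta-o(1))\mu$. So there is no term of the second kind.

Consequently $\bar z$ lies in the relative interior of the optimal set of the reduced linear program with cost $\nabla f(\bar z)$. On this set $r=|w|$, and $f(\bar z)=F(\bar w)$. If $w$ is constant on the set, Lemma 1 applies. Otherwise the set contains a segment centered at $\bar z$ along which $r$ varies. Along it, $f$ has zero first derivative and negative second derivative at $\bar z$. Since $F(w)\le f(z)$, a multiple of the $w$-part of its direction is the required $d$. □

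## D. Proof of Theorem 8

Fearnley et al. [16] proved that the following problem is CLS-complete. Given a rational quadratic $Q$ and $\eta>0$ in binary, find $x\in[0,1]^d$ such that $\partial_iQ(x)\le\eta$ whenever $x_i>0$, and $\partial_iQ(x)\ge-\eta$ whenever $x_i<1$. After scaling, we may assume $\|\nabla^2Q\|\le1$ and $\eta\le1$. Put $\zeta=(\eta/(4+d))^2$.

*Step 1: a polyhedral approximation.* We use the sawtooth approximation of the square [20]. Let $v_0\in[0,1]$, and impose $0\le v_i\le\min\{2v_{i-1},2-2v_{i-1}\}$ for $i=1,\dots,K$. With $\psi(v)=v(1-v)$, we have $4\psi(v_{i-1})\ge v_i+\psi(v_i)$, with equality when $v_i$ is maximal. Summing with weights $4^{-i}$ shows that the minimum of $v_0-\sum_{i=1}^K4^{-i}v_i$ lies in $[v_0^2,v_0^2+4^{-K}]$.

The convex quadratic $Q(x)+\|x\|^2$ is an affine function plus a nonnegative rational combination of squares of affine functions that map the cube into $[0,1]$. So we can construct in polynomial time a polytope $\Pi\subset[0,1]^{d+d'}$ and an affine function $l_0$ with

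$$0\le\min_{v:(x,v)\in\Pi}l_0(x,v)-Q(x)-\|x\|^2\le\zeta\qquad(x\in[0,1]^d). \tag{D.1}$$

*Step 2: the data set.* For a small rational $\delta>0$, let

$$W=\{(1,\ \mathbf 1+\delta x,\ \mathbf 1+\delta^2v):(x,v)\in\Pi\}=\{w:w_0=1,\ h_i(w)\le0,\ i=1,\dots,k\},$$

where the $h_i$ are linear forms. Let $l$ be the linear form that equals $\delta^2l_0(x,v)/8-\frac12\sum_{j\ge1}w_j$ when $w_0=1$.

We use pairs of samples $(a,1)$ and $(-a,-1)$. The total loss is then convex and even in $b$, so $b=0$ is optimal, and each pair contributes $2C(1-a^Tw)_+$ to $L$. Choose the pairs so that $-a^Tw$ runs through the following forms:

- $h_i-w_0$, once for each $i$;
- $-w_0$, repeated $2k+2$ times;
- $w_0$, repeated $k+1$ times;
- $l/(2C)$, once.

We have $2(1-w_0)_++(1+w_0)_+\ge2+|w_0-1|$ and $(1-w_0+h_i)_+\ge(h_i)_+-|w_0-1|$. Therefore

$$L(w)\ge2C(2k+3)+l(w)+2C\Bigl(|w_0-1|+\sum_i(h_i(w))_+\Bigr), \tag{D.2}$$

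with equality on $W$ when $C$ is large.

*Step 3: decoding.* Take $w^0\in W$ and $\epsilon=\delta^3$, and let $w$ be a solution as in the theorem. By (D.2) and Hoffman's bound, $\operatorname{dist}(w,W)\le K_2/C$ for large $C$, where $K_2$ has polynomial bit length and does not depend on $C$. In particular $w>0$. By (D.2) again,

$$l(w)-l(w')+\sum_j\frac{w_j-w_j'}{2\sqrt{w_j}}\le\operatorname{gap}(w)\le\delta^3\qquad(w'\in W).$$

Use linear programming to replace $w$ by a nearest point of $W$ in the maximum norm. For a suitable $C$ of polynomial bit length, this changes the left side by at most $\delta^3$. Let $(x,v)$ and $(x',v')$ correspond to the new $w$ and to $w'$. Since $(1+\delta x_j)^{-1/2}=1-\delta x_j/2+O(\delta^2)$, we obtain

$$l_0(x,v)-l_0(x',v')-2\langle x,x-x'\rangle\le O((d+d')\delta).$$

Fix $\delta$ so that the right side is at most $\zeta$. Then (D.1) gives

$$Q(x)\le Q(x')+\|x-x'\|^2+2\zeta\qquad(x'\in[0,1]^d).$$

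Moving one coordinate by $\sqrt\zeta$ shows that $\partial_iQ(x)\le4\sqrt\zeta$ if $x_i\ge\sqrt\zeta$, and that $\partial_iQ(x)\ge-4\sqrt\zeta$ if $x_i\le1-\sqrt\zeta$. Round each coordinate within $\sqrt\zeta$ of $0$ or $1$ to that value. The gradient changes by at most $\sqrt{d\zeta}$, so the rounded point solves the given instance. □
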